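# AN AVERAGE-POLYNOMIAL ALGORITHM FOR MINIMIZING A QUADRATIC SADDLE FUNCTION WITH FEW CONVEX DIRECTIONS ON A POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the global minimization of a quadratic function in the sign-invariant model. The rational data are arbitrary, with constraints in general position, and only the directions of the inequalities are random, conditioned on defining a polytope. Suppose that the number $p$ of positive eigenvalues is fixed, with no restriction on the number of negative ones. We show that a randomized algorithm finds an exact global minimum, with exponentially small error probability, in a number of real arithmetic operations that is polynomial on average in the sense of Levin. It does so by decomposing the problem into $p$-dimensional subproblems. Bounding the number of negative eigenvalues does not suffice: with two of them, the problem in $n$ variables is NP-hard on average when it has at most $n^{1-c}$ equality constraints, for any fixed $c>0$.

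## 1. Introduction

In this paper we will analyze the average complexity of

$$\text{minimize}\{f(x)\mid x\in D\},\tag{1.1}$$

where $D\subset\mathbb R^n$ is a polytope and $f$ is a quadratic function. Such an $f$ is a saddle function, convex along its positive eigenvectors and concave along its negative ones. A single negative eigenvalue makes (1.1) NP-hard [16], even on a simplex [21].

Kuno [8] used a parametric simplex algorithm to decompose the minimization of a rank-two saddle function into one-dimensional problems. From results of Adler [2] and Haimovich [5] he deduced that two nonconvex quadratic programs of rank at most two are solved in polynomial average time when the signs of the data are random (see also [7]). He contrasted these with saddle functions of full rank, for which only small instances could be solved.

Other general guarantees also depend exponentially on the number of concave directions. This is true of the approximation schemes in [14, 18] and of the smoothed analysis in [6]. Results that allow full rank, such as the exactness of relaxations in [4], concern particular random families of quadratic data.

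We will show that, in the sign-invariant model conditioned on $D$ being a polytope, the concave directions need not be restricted at all. The number $p$ of *convex* directions is what matters. The objective is arbitrary, and the constraints are assumed to be rational and in general position.

* For every fixed $p$, a randomized algorithm solves (1.1) exactly in average-polynomial time in the real arithmetic model, whatever the rank of $f$ (Corollary 2.2). The quadratic programs of [8] have $p\le1$.
* More generally, let $f$ be the sum of a concave quadratic function and any continuous function of $p$ linear forms. For fixed $p$, the problem decomposes in average-polynomial time into problems on $p$-dimensional faces, up to an error $\epsilon$ that enters the time only through $\log(1/\epsilon)$ (Theorem 2.1).
* If $p$ is unrestricted and there are at most $n^{1-c}$ equality constraints, the problem is NP-hard on average even with two negative eigenvalues (Corollary 5.2).

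Our average bounds are tail bounds in the sense of Levin [10], which are weaker than the bound on the mean in [8]. Their exponents are large, and we make no claim of practical efficiency.

As in [8], we cut $D$ into slices on which the convex coordinates are constant. Each slice now carries a concave program of full rank, and there is a continuum of slices. We treat all of them together by collecting bases that are locally optimal on some slice after a Gaussian perturbation of the objective.

Three ingredients have earlier sources. Counting sign vectors basis by basis is the method of [2, 5]. The Gaussian integral in Lemma 3.3 is a relative of the Wills functional [15, 20]. Revealing a Poisson process on demand is an idea used in [11].

Section 2 states the decomposition theorem. Section 3 describes the algorithm and proves its correctness, and Section 4 bounds its average running time. Section 5 gives the hard instances.

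## 2. Decomposition of the Problem into $p$-Dimensional Problems

Let $A\in\mathbb Q^{m\times n}$ and $b\in\mathbb Q^m$, where $1\le m<n$. For $\sigma\in\{-1,1\}^n$ consider

$$(\mathrm P_\sigma)\quad\left|\begin{array}{ll}\text{minimize}&f(x)\\ \text{subject to}&x\in D_\sigma=\{x\mid Ax=b,\ \sigma_ix_i\ge0,\ i=1,\dots,n\}.\end{array}\right.$$

**Assumption 2.1.** *Every $m\times m$ submatrix of $[A\ b]$ is nonsingular.* □

Let $\Sigma$ be the set of $\sigma$ for which $D_\sigma$ is nonempty and bounded. These $D_\sigma$ are the bounded cells of a simple arrangement of $n$ hyperplanes in dimension $n-m$. Hence [3]

$$|\Sigma|=\binom{n-1}{m-1}.\tag{2.1}$$

We fix all the other data and draw $\sigma$ uniformly from $\Sigma$. Equivalently, one may keep $x\ge0$ and flip the signs of the columns of the data. An algorithm that sees only the flipped data can return to our setting by applying random flips of its own.

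We charge one operation for real arithmetic, a comparison, an exponential, or the drawing of a uniform or normal random number. A linear program with a rational constraint matrix is solved, and an optimal basis is found, in a number of operations polynomial in the size of that matrix [13, 19].

Let $q$ be a concave quadratic function with rational coefficients. Let $U\in\mathbb Q^{p\times n}$ be such that $\bar A=\binom{A}{U}$ has rank $m+p$, and define the *slices*

$$S(u)=\{x\in D_\sigma\mid Ux=u\},\qquad u\in\mathbb R^p.$$

For a basis $B$ of $\bar A$, let $x_B(u)\in\mathbb R^n$ be the basic solution of $Ax=b$, $Ux=u$. It is affine in $u$. We call $B$ *$\epsilon$-optimal at $u$* if $x_B(u)\in S(u)$ and $q(x_B(u))\le\min_{S(u)}q+\epsilon$. A list of bases is *$\epsilon$-complete* if it contains an $\epsilon$-optimal basis at every $u$ with $S(u)\ne\emptyset$.

Let $L\ge n$ be the binary size of $(A,b,U,q,\epsilon)$, where $\epsilon>0$.

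**Theorem 2.1.** *Under Assumption 2.1, there are a randomized algorithm and an absolute constant $a$ with the following properties.*

*(i) For every $\sigma\in\Sigma$, the algorithm returns an $\epsilon$-complete list with probability at least $1-2^{-L}$.*

*(ii) Let $\sigma$ be uniform on $\Sigma$ and $0<\delta<1$. With probability at least $1-\delta$, over $\sigma$ and its own random choices, the algorithm stops within $(L^{p+1}/\delta)^{a(p+1)}$ operations.*

The algorithm is not given $\delta$. For fixed $p$, statement (ii) says that a fixed positive power of the running time has polynomial mean, which is Levin's notion of average-polynomial time.

Each basis $B$ determines a face $D_B=\{x\in D_\sigma\mid x_i=0,\ i\notin B\}$ of dimension at most $p$. Suppose $f(x)=\varphi(Ux)+q(x)$ with $\varphi$ continuous. Then one of the faces in an $\epsilon$-complete list contains a globally $\epsilon$-optimal solution of $(\mathrm P_\sigma)$. For $p=1$ we obtain a list of one-dimensional problems, as in [8].

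**Corollary 2.2.** *Let Assumption 2.1 hold, and let $f$ be a rational quadratic function whose Hessian has $p$ positive eigenvalues on $\ker A$. Let $L$ be the size of $(A,b,f)$. For every $\sigma\in\Sigma$, a randomized algorithm returns a globally optimal solution of $(\mathrm P_\sigma)$ with probability at least $1-2^{-L}$. Its running time satisfies (ii) with a larger absolute constant.*

*Proof:* Diagonalize the Hessian on $\ker A$ by a rational congruence. On $\{Ax=b\}$ this gives $f(x)=\varphi(Ux)+q(x)$, with $U$ and $q$ as above, independent of $\sigma$ and of polynomial size.

A rational quadratic function attains its minimum over a rational polytope at a point of polynomial size [17]. Hence we can choose $\epsilon$ of polynomial size so that distinct minima of $f$ over faces of $D_\sigma$ differ by more than $\epsilon$. Some face $D_B$ in an $\epsilon$-complete list then contains a global minimum.

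Each $D_B$ has at most $(n+1)^p$ faces. On the affine hull of each, stationarity of $f$ is a linear condition, and $f$ is constant on the stationary set. One linear program per face therefore suffices to minimize $f$ over $D_B$. □

The rest of Sections 2–4 proves Theorem 2.1. The word "polynomial" will mean bounded by a polynomial in $L$ that depends on neither $p$ nor $\sigma$.

Subtract a sufficiently small multiple of $\|x\|^2$ from $q$ and halve $\epsilon$. We may then assume that

$$q(x)=c^Tx-\tfrac12\|Cx\|^2,$$

where $C\in\mathbb Q^{k\times n}$ has rank $n$ and polynomial size. To make $C$ rational, note that a positive rational number is a sum of polynomially many rational squares, read off from a binary expansion. We write $y_B(u)=Cx_B(u)$.

It is enough to deal with finitely many slices.

**Lemma 2.3.** *There is a polynomial $N$ with the following property. Let $\mathcal U$ be the set of rational points $u$ of size at most $N$ with $S(u)\neq\emptyset$. A list that contains an $\epsilon/2$-optimal basis at every point of $\mathcal U$ is $\epsilon$-complete.*

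*Proof:* Enclose $UD_\sigma$ in a box of polynomial size. Subdivide the box by the zero sets of all coordinates of all the maps $x_B$. The same bases are feasible at all points of a relatively open face of this subdivision.

A point $u\in UD_\sigma$ is a convex combination, with positive weights, of at most $p+1$ vertices of its face. Rounding the weights and keeping them positive gives a point $\tilde u$ in the same face.

The functions $q(x_B(\cdot))$ have Lipschitz constants of polynomial size on the box. We can therefore choose $\tilde u$ of polynomial size so that each of them changes by at most $\epsilon/4$ between $u$ and $\tilde u$. Since $q$ attains its minimum on a slice at a basic solution, an $\epsilon/2$-optimal basis at $\tilde u$ is $\epsilon$-optimal at $u$. □

Choose a polynomial integer $\ell\ge2$ such that all $x,x'$ in any $D_\sigma$, $\sigma\in\Sigma$, satisfy

$$\|x\|_1\le2^\ell,\qquad\|Cx\|\le2^\ell,\qquad \|C(x-x')\|\le4\sqrt n\,2^{-\ell}\ \Longrightarrow\ |q(x)-q(x')|\le\epsilon/2.\tag{2.2}$$

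Put

$$T=4\ell,\qquad\tau_t=2^{3\ell-t}\ \ (0\le t\le T),\qquad\Gamma=\lceil40\sqrt{kT}\,\rceil,\qquad\eta=10^{-4}\Gamma^{-2},\qquad\xi=10^{-3}2^{-3\ell}.$$

By increasing $\ell$ we may assume $\Gamma\le2^\ell$. None of these quantities depends on $\sigma$.

## 3. Successive Perturbation Method

In this section $\sigma\in\Sigma$ is fixed. We flip the signs of the variables so that $D=D_\sigma$ lies in the nonnegative orthant. The algorithm works in passes, each with an integer parameter $K$ such that $\ln(100T)\le K\le n$. A polynomial integer $M$ will be specified in Section 3.3.

### 3.1. Sampling locally optimal bases

For $\theta\in\mathbb R^k$ and $S(u)\ne\emptyset$, consider

$$(\mathrm{PL}(u,\theta))\quad\left|\begin{array}{ll}\text{minimize}&(c-C^T\theta)^Tx\\ \text{subject to}&x\in S(u).\end{array}\right.$$

Let $B(u,\theta)$ be the optimal basis returned by a fixed deterministic routine. No nondegeneracy of this program is assumed.

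For a basis $B$ and $h\in\mathbb R^k$, let $d_{B,h}(u)\in\mathbb R^n$ be the vector of reduced costs of $B$ when $\theta=y_B(u)+h$. It is affine in $u$ and vanishes on $B$. We say that $(B,h)$ is *valid at $u$* if

$$x_B(u)\ge0,\qquad d_{B,h}(u)\ge0.$$

In that case $x_B(u)$ is a Karush–Kuhn–Tucker point of $q(x)-h^TCx$ on $S(u)$.

A *record* is a triple $(t,B,h)$ such that $0\le t\le T$, $\|h\|\le\Gamma\tau_t$, and $(B,h)$ is valid at some $u$. Let $\Omega$ be the set of records. Give it the measure $\mu$ that counts $t$ and $B$ and weights $h$ by the density $\rho_t$ of $N(0,\tau_t^2I)$.

For fixed $t$ and $u$, define

$$r_t(u,\theta)=(t,B,h),\qquad\text{where }B=B(u,\theta),\quad h=\theta-y_B(u).$$

This pair $(B,h)$ is valid at $u$. The map $\theta\mapsto r_t(u,\theta)$ is injective and piecewise a translation. Hence, for a Borel set $\Theta$ that it maps into $\Omega$,

$$\mu(r_t(u,\Theta))=\int_\Theta\rho_t(h(\theta))\,d\theta.\tag{3.1}$$

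Given a center $y\in\mathbb R^k$, put

$$\alpha(\theta)=\exp\Big(\frac{\|\theta-y\|^2-\|h(\theta)\|^2}{2\tau_t^2}-48K\Big),\qquad R(t,u,y)=\{r_t(u,\theta)\mid\alpha(\theta)\le1\}\cap\Omega.$$

Membership of a given record in $R(t,u,y)$ can be tested with one linear program. The following procedure adds records to a list $\mathcal L$.

**Procedure QUERY$(t,u,y)$.**

1° Draw a Poisson number, with mean $Me^{48K}$, of independent points $\theta\sim N(y,\tau_t^2I)$.

2° For each $\theta$, compute $r_t(u,\theta)$. Discard it unless it lies in $R(t,u,y)$ and outside the regions $R$ of all earlier queries of the current pass.

3° Add each remaining record to $\mathcal L$ independently with probability $\alpha(\theta)$. □

**Lemma 3.1.** *A pass can be coupled with a Poisson process $\Pi$ on $\Omega$ of intensity $M\mu$ so that, after each query, $\mathcal L$ consists of the points of $\Pi$ in the regions queried so far. The queries may be chosen adaptively.*

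*Proof:* On the new part of the region, the accepted values of $\theta$ form a Poisson process with intensity

$$Me^{48K}\rho_t(\theta-y)\alpha(\theta)=M\rho_t(h(\theta)).$$

By (3.1), the new records have intensity $M\mu$ there. Restrictions of a Poisson process to disjoint sets are independent [9]. So, given the earlier answers, this is also the conditional law of $\Pi$ on the new part. Induction on the queries proves the claim. □

Thus querying more slices never produces more than $|\Pi|$ records.

### 3.2. Choice of the slices

For each record $(t,B,h)$, round $h$ to a rational vector $\tilde h$ of polynomial size such that $d_{B,\tilde h}$ and $d_{B,h}$ differ by at most $\xi$ in each coordinate. Their difference is constant in $u$.

We attach to $\mathcal L$ the following affine functions of $u$:

* the coordinates of $x_B$ and of $d_{B,\tilde h}$, for each record in $\mathcal L$;
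* the coordinates of $y_B-y_{B'}$, for each pair of bases occurring in $\mathcal L$.

All these functions have polynomial size. Hence there is a rational $\kappa>0$ of polynomial size, independent of $\mathcal L$, such that their nonzero values on $\mathcal U$ have modulus between $\kappa$ and $1/\kappa$.

For each nonconstant attached function $\psi$, take the hyperplanes

$$\psi=0,\qquad\psi=\pm\kappa(1+\eta)^j\quad(j=0,1,\dots,j_0),$$

where $j_0$ is the least integer with $\kappa(1+\eta)^{j_0}\ge1/\kappa$. For each face $F$ of the resulting arrangement in $\mathbb R^p$, compute a vertex $x$ of $\{x\in D\mid Ux\in\operatorname{cl}F\}$ if this set is nonempty. We call $Ux$ a *test point*. Test points are rational and of polynomial size, however long $\mathcal L$ is.

**Lemma 3.2.** *For every $u^*\in\mathcal U$ there is a test point $u^\circ$ such that every attached function satisfies*

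$$|\psi(u^\circ)-\psi(u^*)|\le\eta\min\{|\psi(u^\circ)|,|\psi(u^*)|\}.\tag{3.2}$$

*Proof:* Take the test point of the relatively open face containing $u^*$. If $\psi(u^*)=0$, then $\psi(u^\circ)=0$. Otherwise both values lie in one closed interval whose ends have the same sign and ratio $1+\eta$. □

The whole algorithm is as follows.

**Algorithm SPM.**

*Step 1.* Let $K=\lceil\ln(100T)\rceil$.

*Step 2.* If $K>n$, return all bases. Otherwise start a new pass with $\mathcal L=\emptyset$:

1° Let $\mathcal L'=\mathcal L$ and compute its test points.

2° For each test point $u$, call QUERY$(0,u,0)$. Also call QUERY$(t+1,u,y_B(u))$ for each $(t,B,h)\in\mathcal L'$ with $t<T$ that is valid at $u$. As soon as $|\mathcal L|>Me^K/(100T)$, go to Step 3.

3° If $\mathcal L=\mathcal L'$, return the bases occurring in $\mathcal L$. Otherwise go to 1°.

*Step 3.* Let $K=K+1$ and go to Step 2. □

### 3.3. Global optimality

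Fix $u^*\in\mathcal U$ and a minimizer $x^*$ of $q$ on $S(u^*)$, and let $y^*=Cx^*$. Define the convex function

$$\Psi(v)=\max_{x\in S(u^*)}\{v^T(Cx-y^*)-(c-C^Ty^*)^T(x-x^*)\}.$$

Global optimality of $x^*$ on its slice gives

$$(c-C^Ty^*)^T(x-x^*)=q(x)-q(x^*)+\tfrac12\|Cx-y^*\|^2\ge\tfrac12\|Cx-y^*\|^2 .$$

Consequently,

$$0\le\Psi(v)\le\tfrac12\|v\|^2,\qquad\|Cx-y^*\|\le2\|v\|\ \text{ for every maximizer }x.\tag{3.3}$$

Let $g$ be a standard normal vector in $\mathbb R^k$, and put $\gamma_t(g)=\Psi(\tau_tg)/\tau_t^2$. For $t\ge1$ and a basis $B$, let $s=y^*-y_B(u^*)$ and define

$$E(t,B)=\{g\mid\|g\|\le\Gamma/2,\ \ \gamma_{t-1}(g)\le K,\ \ s^Tg\le\sqrt{2K}\|s\|\},$$

$$G(t,B,u)=\{r_t(u,\,y_B(u)+s+\tau_tg)\mid g\in E(t,B)\}\cap\Omega.$$

The next lemma transfers the optimality of $x^*$ to a test slice. The points $u^\circ$ and $u^*$ may be far apart on the scale $\tau_t$, so a continuity argument would not suffice.

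**Lemma 3.3.** *Let $t\ge1$ and $\tau=\tau_t$, and let $(t-1,B,h)$ be a record valid at $u^\circ$. Suppose that (3.2) holds for the coordinates of $x_B$ and $d_{B,\tilde h}$, and that $\|s\|\le8\sqrt K\tau$. Then $G=G(t,B,u^\circ)$ has the following properties.*

*(i) $G\subset R(t,u^\circ,y_B(u^\circ))$.*

*(ii) Every $(t,B',h')\in G$ satisfies $\|y_{B'}(u^\circ)-y_B(u^\circ)-s\|\le3\sqrt K\tau$.*

*(iii) $\mu(G)\ge\mathbb E\big[\exp(\gamma_t(g)-1/50);\ g\in E(t,B)\big]$.*

*Proof:* We first compare the two slices. Let

$$X^\circ=S(u^\circ)-x_B(u^\circ),\qquad d^\circ=d_{B,h}(u^\circ),\qquad J^\circ(w)=\max_{z\in X^\circ}\{w^TCz-(d^\circ)^Tz\},$$

and define $X^*$, $d^*$ and $J^*$ in the same way at $u^*$.

By (3.2), we have $x_B(u^*)\ge(1-\eta)x_B(u^\circ)$, and likewise with the two points exchanged. Therefore

$$(1-\eta)X^\circ\subset X^*,\qquad(1-\eta)X^*\subset X^\circ.$$

Since $d^\circ\ge0$, (3.2) also gives $|d_i^*-d_i^\circ|\le\eta d_i^\circ+\xi$. The nonbasic coordinates of a point of $X^\circ$ or $X^*$ are nonnegative and sum to at most $2^\ell$. Multiplying maximizers by $1-\eta$, we obtain

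$$J^*((1-\eta)w)-\xi2^\ell\le J^\circ(w)\le J^*(w/(1-\eta))+\xi2^\ell.\tag{3.4}$$

For $z\in\ker\bar A$ and $\theta=y_B(u)+s+v$,

$$(c-C^T\theta)^Tz=d_{B,h}(u)^Tz-(v+s-h)^TCz.\tag{3.5}$$

Hence $\Psi(v)=J^*(v+s-h)-v^Ts-\chi$ for a constant $\chi$. Define

$$\Psi^\circ(v)=J^\circ(v+s-h)-v^Ts-\chi.$$

We have $\|s\|\le\Gamma\tau$ and $\|h\|\le2\Gamma\tau$. If $\|v\|\le2\Gamma\tau$, then $w=v+s-h$ has norm at most $5\Gamma\tau$. The arguments of $J^*$ in (3.4) thus lie within $10\eta\Gamma\tau$ of $w$. By (3.3), the subgradients of $J^*$ in that neighborhood have norm at most $7\Gamma\tau$. Since $\tau\ge2^{-\ell}$, it follows that

$$|\Psi^\circ(v)-\Psi(v)|\le70\eta\Gamma^2\tau^2+\xi2^\ell\le\tau^2/100\qquad(\|v\|\le2\Gamma\tau).\tag{3.6}$$

Now take $g\in E(t,B)$, and let $v=\tau g$ and $\theta=y_B(u^\circ)+s+v$. Write

$$r_t(u^\circ,\theta)=(t,B',h'),\qquad\Delta=y_{B'}(u^\circ)-y_B(u^\circ)-s.$$

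Then $h'=v-\Delta$. By (3.5), $\Delta$ is a subgradient of $\Psi^\circ$ at $v$.

We apply the subgradient inequality at three points, using (3.3) and (3.6) each time. If $\Delta\ne0$, the point $v+(\Gamma\tau/2)\Delta/\|\Delta\|$ gives $\|\Delta\|\le2\Gamma\tau$. The points $\Delta$ and $2v$ then give, respectively,

$$\Delta^Tv-\tfrac12\|\Delta\|^2\ge\Psi(v)-\tau^2/50,\tag{3.7}$$

$$\Delta^Tv\le\Psi(2v)+\tau^2/50\le(4K+1/50)\tau^2.\tag{3.8}$$

The last inequality holds because $\gamma_{t-1}(g)\le K$. Together, (3.7) and (3.8) yield $\|\Delta\|\le3\sqrt K\tau$, which is (ii). In particular $\|h'\|\le\Gamma\tau$, so $(t,B',h')$ is a record.

Next observe that

$$\tfrac12(\|v\|^2-\|h'\|^2)=\Delta^Tv-\tfrac12\|\Delta\|^2,\tag{3.9}$$

$$\|\theta-y_B(u^\circ)\|^2-\|v\|^2=\|s\|^2+2s^Tv\le(64+16\sqrt2)K\tau^2.$$

With (3.8), these give $\alpha(\theta)\le1$, which proves (i). Finally, (3.7) and (3.9) give $\rho_t(h')\ge\rho_t(v)\exp(\gamma_t(g)-1/50)$. Integrating by (3.1) proves (iii). □

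For the first level, let

$$G(0,u)=\{r_0(u,\tau_0g)\mid\|g\|\le\Gamma/2\}.$$

Markov's inequality gives

$$\Pr(\|g\|>\Gamma/2)\le4k/\Gamma^2\le1/(400T).\tag{3.10}$$

Suppose $\|g\|\le\Gamma/2$ and $\theta=\tau_0g$. Since $\|\theta-h(\theta)\|\le2^\ell$ and $\Gamma\le2^\ell$, we have $\|h(\theta)\|\le\Gamma\tau_0$ and $\big|\|\theta\|^2-\|h(\theta)\|^2\big|\le\tau_0^2$. Also $\gamma_0(g)\le2^{\ell+1}\|g\|/\tau_0\le1$. Therefore

$$G(0,u)\subset R(0,u,0),\qquad\mu(G(0,u))\ge1/2,\qquad\Pr(\gamma_0>K)\le1/(400T).\tag{3.11}$$

We can now specify $M$. Consider all sets $G(0,u)$ and $G(t,B,u)$, where $u^*$ ranges over $\mathcal U$ and $u$ over all possible test points. They do not depend on $\Pi$, and the logarithm of their number is polynomial.

A Poisson variable of mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$. Hence a polynomial $M$ ensures that, with probability at least $1-2^{-L}/n$,

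$$|\Pi\cap G|\ge M\mu(G)/2\quad\text{for all these sets with }\mu(G)\ge1/2.\tag{3.12}$$

**Theorem 3.4.** *If (3.12) holds in a pass and that pass returns a list, then the list is $\epsilon$-complete.*

*Proof:* Let $\mathcal L$ be the final list of records. Fix $u^*\in\mathcal U$, and let $u^\circ$ be its test point from Lemma 3.2. The last round added nothing, so $\mathcal L$ contains all points of $\Pi$ in the regions queried in that round. We prove the following by induction on $t$.

(a) Some $(t,B,h)\in\mathcal L$ is valid at $u^\circ$ and satisfies $\|y_B(u^*)-y^*\|\le4\sqrt K\tau_t$.

(b) $\Pr(\gamma_t>K)\le(t+1)/(20T)$.

By (3.2), any basis in $\mathcal L$ that is feasible at $u^\circ$ is feasible at $u^*$. The case $t=0$ therefore follows from (2.2), (3.11) and (3.12).

Let $t\ge1$, and take the record $(t-1,B,h)$ given by (a). It satisfies the hypotheses of Lemma 3.3, and QUERY$(t,u^\circ,y_B(u^\circ))$ was called in the last round. Write $E=E(t,B)$ and $G=G(t,B,u^\circ)$. By (3.10) and the normal tail bound $e^{-K}\le1/(100T)$,

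$$\Pr(g\notin E)\le\frac{t}{20T}+\frac1{400T}+\frac1{100T}\le\frac1{10}.\tag{3.13}$$

Since $\gamma_t\ge0$, Lemma 3.3(iii) gives $\mu(G)\ge1/2$. By (3.12) and Lemma 3.3(i), $\mathcal L$ contains at least $M\mu(G)/2$ records of $G$.

Let $(t,B',h')$ be one of them. Apply (3.2) to $y_{B'}-y_B$ and use Lemma 3.3(ii). This gives

$$\|y_{B'}(u^*)-y^*\|\le3\sqrt K\tau_t+\eta\|y_{B'}(u^\circ)-y_B(u^\circ)\|\le(3+11\eta)\sqrt K\tau_t,$$

which proves (a).

The pass was not abandoned, so $M\mu(G)/2\le|\mathcal L|\le Me^K/(100T)$. By Lemma 3.3(iii),

$$\Pr(g\in E,\ \gamma_t>K)\le e^{1/50-K}\mu(G)\le\frac{e^{1/50}}{50T}.$$

Adding this to the first bound in (3.13) proves (b).

At $t=T$, statement (a) and (2.2) give an $\epsilon/2$-optimal basis at $u^*$. Lemma 2.3 completes the proof. □

There are at most $n$ passes, and the list of all bases is $\epsilon$-complete. This proves Theorem 2.1(i). The randomness of $\sigma$ has not been used so far.

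## 4. Average Performance of the Algorithm

We now write $\Omega_\sigma$ for the set of records belonging to $D_\sigma$.

**Lemma 4.1.** *If $\sigma$ is uniform on $\Sigma$, then $\mathbb E\,\mu(\Omega_\sigma)\le(T+1)4^pn^{2p+1}$.*

*Proof:* Work in the original variables and fix $B$ and $h$. The $n$ affine functions

$$x_B(u)_i\quad(i\in B),\qquad d_{B,h}(u)_i\quad(i\notin B)\tag{4.1}$$

do not depend on $\sigma$. The pair $(B,h)$ is valid at $u$ for $\sigma$ exactly when their signs agree weakly with $\sigma$.

By Assumption 2.1, every solution of $Ax=b$ has at least $m$ nonzero coordinates. So at most $p$ functions of the first kind vanish at any $u$.

Since $C$ has rank $n$, the constant terms of the functions of the second kind are a surjective affine function of $h$. An affine image of $\mathbb R^p$ has measure zero in $\mathbb R^{p+1}$. Hence, for almost every $h$, at most $p$ functions of the second kind vanish at any $u$.

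For $\sigma\in\Sigma$, the set of $u$ at which $(B,h)$ is valid is a polytope. If it is nonempty, it has a vertex, which is determined by $p$ of the functions (4.1). There are at most $n^p$ such points, and each agrees weakly with at most $4^p$ sign vectors.

Thus, for almost every $h$, the pair $(B,h)$ is valid somewhere for at most $(4n)^p$ members of $\Sigma$. Integrate over $h$, sum over $t$ and $B$, and use (2.1):

$$\mathbb E\,\mu(\Omega_\sigma)\le(T+1)(4n)^p\binom n{m+p}\Big/\binom{n-1}{m-1}\le(T+1)(4n)^pn^{p+1}.\qquad\square$$

*Proof of Theorem 2.1(ii):* A pass with parameter $K$ has at most $Me^K+1$ rounds. Each round uses $(Le^K)^{O(1)}$ hyperplanes in $\mathbb R^p$. Their faces and test points can be computed in $(Le^K)^{O(p+1)}$ operations, by inserting the hyperplanes one at a time and solving linear programs.

Each query draws $Me^{48K}$ points on average and compares them with the earlier regions. So, for every $\sigma$, a pass takes $(Le^K)^{O(p+1)}$ operations in expectation. The same bound covers the enumeration of all bases when $K>n$.

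By Lemma 3.1, a pass is abandoned only if $|\Pi|>Me^K/(100T)$. By Markov's inequality and Lemma 4.1, the probability of this event, over $\sigma$ and $\Pi$, is at most

$$100T(T+1)4^pn^{2p+1}e^{-K}.$$

Let $K_\delta$ be the least integer for which this is at most $\delta/2$. Then $e^{K_\delta}\le L^{O(p+1)}/\delta$, and the algorithm goes beyond $K_\delta$ with probability at most $\delta/2$.

The expected work for all $K\le K_\delta$ is $(Le^{K_\delta})^{O(p+1)}$. This work exceeds $2/\delta$ times its expectation with probability at most $\delta/2$, which completes the proof. □

## 5. Instances That Remain Hard on the Average

We finally show that the restriction on $p$ cannot simply be dropped, or replaced by a restriction on the negative eigenvalues. The complexity statements in this section refer to the Turing model. Recall that a symmetric matrix $W$ is *copositive* if $z^TWz\ge0$ for all $z\ge0$.

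**Theorem 5.1.** *Let $A_{ji}=i^{j-1}$ and $b=(0,\dots,0,1)^T$. Let $W$ be a symmetric matrix of order $N\le n$, and let $f(x)=\sum_{i,j\le N}W_{ij}x_ix_j$. Then Assumption 2.1 holds. Moreover, for at least a fraction $1-Nm/n$ of all $\sigma\in\Sigma$, the optimal value of $(\mathrm P_\sigma)$ is negative if and only if $W$ is not copositive.*

*Proof:* Up to sign, the minors in Assumption 2.1 are Vandermonde determinants, so they are nonzero. The basic solution of $Ax=b$ on an $m$-element set $I$ is

$$x_i=\prod_{j\in I\setminus\{i\}}(i-j)^{-1},\qquad i\in I.$$

Its signs alternate, and the last one is positive.

Let $\sigma$ have exactly $m-1$ sign changes and $\sigma_n=1$. The vertices of $D_\sigma$ are obtained by choosing one index from each of its $m$ blocks of equal signs.

A nonzero vector in $\ker A$ has at least $m$ sign changes. Otherwise a polynomial of degree less than $m$ would match its signs and could not be orthogonal to it. Hence $D_\s$ is bounded, where $\s$ stands for any such $\sigma$; that is, $\sigma\in\Sigma$. By (2.1), these sign vectors make up all of $\Sigma$.

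With probability at least $1-Nm/n$, the first $N$ indices lie in one block. In that case the projection of $D_\sigma$ on these coordinates lies in the orthant $\sigma_1\mathbb R_+^N$ and contains a nonzero point on each of its axes. It therefore generates the orthant as a cone. The claim follows because $f$ is homogeneous of degree two. □

**Corollary 5.2.** *Fix $c>0$ and a polynomial-time computable function $m(n)$ with $1\le m(n)\le n^{1-c}$. Suppose that, for all data satisfying Assumption 2.1 with $m=m(n)$ and at most two negative eigenvalues, a randomized polynomial-time algorithm finds the optimal value of $(\mathrm P_\sigma)$ with probability at least $3/4$, over uniform $\sigma\in\Sigma$ and its own choices. Then $\mathrm{NP}\subset\mathrm{BPP}$.*

*Proof:* It is NP-hard to decide whether the minimum of $z^TQz$ over the standard simplex is at most a given number, even if $Q$ has one negative eigenvalue [21]. By [17], we may increase the threshold slightly to a number $\lambda$ and make the inequality strict.

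The question is then whether $W=Q-\lambda\mathbf 1\mathbf 1^T$ fails to be copositive. This matrix has at most two negative eigenvalues (cf. [22]).

Apply Theorem 5.1 with $n$ polynomial in $N$ and $n^c\ge10N$. We sample $\sigma$ by choosing the positions of its $m-1$ sign changes. The sign of the returned value answers the question with probability at least $3/4-1/10>1/2$. □

The same construction indicates that the exponent in Corollary 2.2 must depend on $p$. Given integers $a_1,\dots,a_N$ in classes $I_1,\dots,I_r$, the $r$-SUM problem asks whether one integer from each class can be chosen so that their sum is zero. It is W[1]-hard in the parameter $r$ [1].

**Proposition 5.3.** *From an instance of $r$-SUM one can construct, in polynomial time, a matrix $W$ with at most $r+2$ positive eigenvalues that is copositive if and only if the instance has no solution.*

*Proof:* Let $\beta=1/(8r\max\{1,\|a\|_\infty\})$, $\zeta=\beta/(8r)$ and $\bar z=r^{-1}\sum_iz_i$. Define

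$$z^TWz=\frac{r^2}{\zeta^2}\Big[\sum_{j=1}^r\Big(\sum_{i\in I_j}z_i-\bar z\Big)^2+(a^Tz)^2\Big]+\Big(r-\frac\beta2\Big)\bar z^2-\|z\|^2.$$

Apart from $-\|z\|^2$, this is a sum of $r+2$ squares, which bounds the number of positive eigenvalues. The indicator vector of a solution gives the value $-\beta/2$.

Conversely, suppose $z\ge0$, $\bar z=1$ and $z^TWz<0$. Then each class sum is within $\zeta$ of 1, $|a^Tz|<\zeta$, and $\|z\|^2>r-\beta/2$. The largest entry in each class exceeds $1-\beta$, since otherwise

$$\|z\|^2\le(1+\zeta)\big(r(1+\zeta)-\beta\big)<r-\beta/2.$$

So $z$ is within $3r\beta$, in the 1-norm, of the indicator vector of these largest entries. The corresponding sum of the $a_i$ is an integer of modulus at most $\zeta+3/8$, and hence is zero. □

In the setting of Corollary 5.2, with the bound on negative eigenvalues removed, an algorithm running in time $F(p)L^{O(1)}$ for some function $F$ would thus give a randomized fixed-parameter algorithm for $r$-SUM.

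Two questions remain open. Theorem 5.1 gives nothing when $m$ is proportional to $n$, and we do not know whether $p$ must be restricted in that range. We also do not know whether, for fixed $p$, the tail bound of Theorem 2.1 can be strengthened to a polynomial bound on the mean.
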